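\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsmath,amsthm,amssymb,enumerate,hyperref}

\theoremstyle{definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\newtheorem*{rk}{Remark}
\newtheorem*{ex}{Example}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bD}{\mathbb{D}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\f}{\frac}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\sgn}{sgn}
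\DeclareMathOperator{\dist}{dist}

\title{Optimal Frequency Sampling and the Bernstein--Erd\H{o}s Conjectures with Oversampling\medskip\hrule height 1.2pt}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article determines the $m$ frequencies at which a stable linear system should be measured when its transfer function is close, in the disc algebra, to the polynomials of degree less than~$n$, and when its frequency response is to be estimated uniformly. For all $2\le n\le m$, the equispaced points on the torus are shown to be optimal, with or without bounded noise, and to be the only optimal points up to rotation. Equivalently, they minimize the constant by which the values of such polynomials at $m$ points control their maximum modulus. The case $m=n$ is a conjecture of Erd\H{o}s that was settled in 1980. The proof extends the Bernstein--Erd\H{o}s characterization of optimal nodes by equioscillation to any amount of oversampling, on the torus, on an arc, and (for $n\ge3$) on an interval. We deduce that, for every bandwidth, the lattice has the smallest uniform-norm sampling constant among all subsets of the real line with a given lower Beurling density.
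\end{abstract}

\noindent {\it Key words and phrases:} optimal recovery, experiment design, disc algebra, equioscillation, norming sets, Bernstein spaces.

\noindent {\it AMS classification:} 41A05, 41A44, 93B30, 94A20.

\begin{center}
\rule{100mm}{0.8pt}
\end{center}

\section{Background and Motivation}

A stable linear system is often identified by exciting it at finitely many frequencies and recording the corresponding values of its transfer function. In the worst-case approach of \cite{HJN} (see also \cite{Part}), most of the attention goes to the algorithm that processes these values. The frequencies are regarded as given, although it is the experimenter who chooses them.

Ettehad and Foucart \cite{EF} studied the problem under the approximability model of \cite{BCDDPW,DPW,DFPW}, in which the transfer function is only known to be close to a finite-dimensional space, typically the polynomials of degree less than $n$. They constructed an optimal estimation algorithm for any $m$ given frequencies, estimated its error for equispaced frequencies, and compared these numerically with random ones. Their formula for the error reduces the choice of frequencies to the following question. Which $m$ points of the unit circle give the best control on the maximum modulus of a polynomial of degree less than $n$?

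For $m=n$, this asks for the interpolation nodes with the smallest Lebesgue constant. On an interval, Bernstein \cite{B31} conjectured that the Lebesgue function of the best nodes has equal local maxima. Erd\H{o}s \cite{E58} added that such nodes are unique and that, for any nodes, the optimal constant lies between the smallest and the largest local maximum. These conjectures were proved by Kilgore \cite{Kil} and by de Boor and Pinkus \cite{dBP}. The conjecture of Erd\H{o}s that the roots of unity are the best nodes on the circle was then settled in \cite{Bru,BP}. Recent developments include weighted versions \cite{RS26,NSR} and local lower bounds \cite{Tao}, again for interpolation.

An error constant that stays bounded as $n$ grows requires oversampling, i.e., $m>n$. In this regime, equispaced points were analyzed in \cite{B48,RakShe,SS,Dub}. For arbitrary points, Olevskii and Ulanovskii \cite{OU} proved lower bounds with the correct logarithmic order near the critical density. The surveys \cite{DKT,KU} describe the wider theory of norming sets. We are not aware of earlier work that identifies the best nodes for general $m>n$.

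The purpose of this article is to identify them. We prove that the statements of Bernstein and Erd\H{o}s hold for every $m\ge n$, provided that $n\ge2$ on the circle and $n\ge3$ on the interval. In particular, one set of $m$ frequencies is exactly optimal for all model orders $2\le n\le m$ and all noise levels at once. The overall plan of the proof, namely the passage from a local statement to a global one through a homeomorphism, is that of \cite{Kil,dBP}. Oversampling creates two obstacles to this plan. First, the Lebesgue function becomes the value of a linear program. Each local maximum then depends on its own subset of the nodes, and it need not be differentiable. Second, nodes can collide while all local maxima stay bounded. Our main tool is an inequality that holds simultaneously for every subset the linear program may select.

The article is organized as follows. Section \ref{SecPF} states the design problem and collects the known facts about it. Section \ref{SecEq} proves the equioscillation theorem. Section \ref{SecDA} applies it to measurements on the whole torus and on a frequency band. Section \ref{SecBL} derives the optimality of the lattice for bandlimited functions and the asymptotic optimality of Chebyshev nodes. Section \ref{SecConc} lists some questions left open, and an appendix contains the proofs of two auxiliary lemmas.

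\section{Problem Formulation}
\label{SecPF}

Let $\bD$ be the open unit disc and let $\bT$ be its boundary, the torus. The disc algebra $\cA(\bD)$ consists of the functions analytic on $\bD$ and continuous on its closure, with the supremum norm $\|\cdot\|_{\cH_\infty}$. Writing $\cP_n$ for the complex polynomials of degree at most $n-1$, we assume that the unknown transfer function belongs to
\be
\cK:=\{F\in\cA(\bD):\ \dist_{\cH_\infty}(F,\cP_n)\le\eps\}.
\ee
The frequencies of interest form a set $\Omega$, which is $\bT$ or a nondegenerate closed arc of $\bT$. A {\em design} is a set $Z=\{\zeta_1,\ldots,\zeta_m\}$ of $m\ge n$ points of $\Omega$. It produces data $y\in\bC^m$ with $|y_k-F(\zeta_k)|\le\delta$ for all $k$. We assume that $\eps,\delta\ge0$ are not both zero. The smallest worst-case error with which the frequency response can be estimated from these data is
\be
\label{Eopt}
E^{\rm opt}_\Omega(Z):=\inf_{A:\bC^m\to C(\Omega)}\ \sup\Big\{\max_\Omega|F-A(y)|:\ F\in\cK,\ \max_k|y_k-F(\zeta_k)|\le\delta\Big\}.
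\ee
The estimate $A(y)$ is not required to be analytic in $\bD$. We also consider {\em adaptive} strategies, in which each of the $m$ points of $\Omega$ may depend on the previous data.

For a compact set $\Omega\subset\bC$ and a finite set $Z\subset\Omega$ with at least $n$ points, we define
\be
\label{DefL}
L_Z(z):=\max\{|P(z)|:\ P\in\cP_n,\ |P|\le1\mbox{ on }Z\},
\qquad
\eta_\Omega(Z):=\max_{z\in\Omega}L_Z(z).
\ee
When $Z$ has exactly $n$ points, these are its Lebesgue function and Lebesgue constant. We write $\eta(m,n)$ for the value of $\eta_\bT$ at the $m$th roots of unity. The following facts are known.
\begin{enumerate}[(i)]
\item By \cite{EF}, the compatibility indicator
\be
\label{mu}
\mu(Z):=\sup\Big\{\f{\|F\|_{\cH_\infty}}{\dist_{\cH_\infty}(F,\cP_n)}:\ F\in\cA(\bD)\setminus\{0\},\ F=0\mbox{ on }Z\Big\}
\ee
equals $1+\eta_\bT(Z)$. For $\delta=0$, the optimal error of algorithms with values in $\cA(\bD)$ lies between $\mu(Z)\eps$ and $2\mu(Z)\eps$, see \cite{DPW,EF}.
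\item The number $\eta(m,n)$ is of order $1+\ln(m/(m-n+1))$, see \cite{RakShe}. It equals $1/\cos(\pi/(2q))$ when $m=q(n-1)$ for an integer $q\ge2$, see \cite{Dub}.
\item For $m=n$, every design satisfies $\eta_\bT(Z)\ge\eta(n,n)$, see \cite{Bru,BP}.
\end{enumerate}
Our contribution consists of the equioscillation theorem for $m\ge n$ (Theorem \ref{ThmEq}), the solution of the design problem on the torus (Theorem \ref{ThmTorus}) and on an arc (Theorem \ref{ThmArc}), and the optimality of the lattice on the real line (Theorem \ref{ThmLine}). Fact (iii) is not used and is recovered as a special case.

\section{Equioscillation with Oversampling}
\label{SecEq}

We treat the torus and the interval together, using the following notation.
\begin{enumerate}
\item[(T)] Here $2\le n\le m$, and the points of $\bT$ are written $e^{2\ii t}$ with $t$ taken modulo $\pi$. We set $s(t)=\sin t$ and let $\cU_n$ be the space of real homogeneous polynomials of degree $n-1$ in $\cos t$ and $\sin t$. After a rotation, the nodes are $0=x_0<\cdots<x_{m-1}<\pi$. We put $N=m$ and $x_N=\pi$, which is a second copy of $x_0$.
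\item[(I)] Here $3\le n\le m$ and $\Omega=[-1,1]$. We set $s(t)=t$ and let $\cU_n$ be the space of real polynomials of degree at most $n-1$. The nodes are $-1=x_0<\cdots<x_{m-1}=1$, and we put $N=m-1$.
\end{enumerate}
In both cases, the configuration $x=(x_1,\ldots,x_{N-1})$ ranges over an open simplex $X\subset\bR^{N-1}$, and there are $N$ {\em gaps} $G_i=(x_{i-1},x_i)$. The space $\cU_n$ has dimension $n$, is stable under differentiation, and contains all products of $n-1$ translates of $s$. Its nonzero elements have at most $n-1$ zeros, counted modulo $\pi$ in case (T). We will use the peak functions $\varphi_u\in\cU_n$ given by
\be
\varphi_u(t)=\cos^{n-1}(t-u)\quad\mbox{in case (T)},
\qquad
\varphi_u(t)=1-(t-u)^2/4\quad\mbox{in case (I)}.
\ee
They satisfy $\varphi_u(u)=1$ and $|\varphi_u|<1$ at all other points of the torus or of the interval.

In case (T), the map $P\mapsto e^{-\ii(n-1)t}P(e^{2\ii t})$ identifies $\cP_n$ with $\cU_n+\ii\,\cU_n$ and preserves moduli. By multiplying with a unimodular constant and taking real parts, we see in both cases that the function $L_Z$ of \eqref{DefL} becomes
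\be
\label{RealL}
L(t)=\max\{f(t):\ f\in\cU_n,\ |f(x_k)|\le1\mbox{ for all }k\}.
\ee
The objects of study are its local maxima $\la_i=\la_i(x):=\sup_{G_i}L$, $i=1,\ldots,N$.

\subsection{Extremal functions}

For a set $S\subset\{0,\ldots,m-1\}$ with $n$ elements, every $f\in\cU_n$ is given by the Lagrange formula
\be
\label{Lag}
f=\sum_{k\in S}f(x_k)\ell_k,
\qquad
\ell_k(t)=\f{\omega(t)}{\omega'(x_k)\,s(t-x_k)},
\qquad
\omega(t)=\prod_{k\in S}s(t-x_k).
\ee
The dependence of $\ell_k$ and $\omega$ on $S$ is left implicit. Each $\ell_k$ has a constant nonzero sign on $G_i$, and this sign does not depend on $x\in X$. Let $T_{i,S}\in\cU_n$ be the function whose value at $x_k$ is this sign for each $k\in S$. Then
\be
\label{TiS}
T_{i,S}=\sum_{k\in S}|\ell_k|\ \ge\ L\qquad\mbox{on }\overline{G_i}.
\ee
We denote by $\cS_i$ the family of those sets $S$ that contain both $i-1$ and $i$ (modulo $m$).

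\begin{lem}
\label{LemExt}
Let $x\in X$ and $1\le i\le N$.
\begin{enumerate}[(a)]
\item For $S\in\cS_i$, the function $T_{i,S}$ equals $1$ at both ends of $G_i$, and $(\ln T_{i,S})''<0$ on $\overline{G_i}$.
\item There is a function $T_i\in\cU_n$, bounded by $1$ in modulus at all $m$ nodes, such that $L=T_i$ on $G_i$. Each $S\in\cS_i$ satisfies either $T_{i,S}=T_i$ or $T_{i,S}>T_i$ throughout $G_i$, and the first alternative occurs at least once.
\end{enumerate}
\end{lem}

\begin{proof}
(a) By \eqref{TiS}, the function $T=T_{i,S}$ is positive on $\overline{G_i}$ and equals $1$ at both ends. In case (T), replacing a node $x_k$ by $x_k+\pi$ does not change $\sum|\ell_k|$, so it does not change $T$. We may therefore take the nodes of $S$ in $[x_i,x_{i-1}+\pi]$. Then $s(t-x_k)<0$ for all $t\in G_i$ and $k\in S$, while the numbers $\omega'(x_k)$ alternate in sign. The values $T(x_k)$ alternate as well, and $T$ has $n-1$ distinct zeros modulo $\pi$. In case (I), the values $T(x_k)$ alternate except across $G_i$. So $T$ has at least $n-2\ge1$ real zeros, and all its zeros are real. In both cases, $T$ is a constant times a nonempty product of factors $s(t-z_l)$ with real $z_l$. It follows that $(\ln T)''=-\sum_l s(t-z_l)^{-2}<0$.

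(b) Fix $t_0\in G_i$. By linear programming duality,
\be
\label{Dual}
L(t_0)=\min\Big\{\sum_k|a_k|:\ \sum_ka_kf(x_k)=f(t_0)\mbox{ for all }f\in\cU_n\Big\},
\ee
and some minimizer has at most $n$ nonzero entries. If $S$ is an $n$-set containing its support, then $a_k=\ell_k(t_0)\ne0$ for $k\in S$. Let $T_i$ be a maximizer in \eqref{RealL} at $t_0$. The equality
\be
\label{Slack}
\sum_{k\in S}\ell_k(t_0)T_i(x_k)=\sum_{k\in S}|\ell_k(t_0)|
\ee
forces $T_i=T_{i,S}$. Thus $L\ge T_i=T_{i,S}\ge L$ on $G_i$. If an end $u$ of $G_i$ were not a node of $S$, we would obtain
$$
1=\sum_{k\in S}\varphi_u(x_k)\ell_k(u)<\sum_{k\in S}|\ell_k(u)|=T_i(u)\le1.
$$
Hence $S\in\cS_i$. Finally, any other $S\in\cS_i$ satisfies $T_{i,S}\ge T_i$ on $G_i$, and equality at a single point forces $T_{i,S}=T_i$ as in \eqref{Slack}.
\end{proof}

We call $S\in\cS_i$ {\em active} if $T_{i,S}=T_i$. By (a), each $T_{i,S}$ with $S\in\cS_i$ has a single critical point in $G_i$, which is a nondegenerate maximum. Its value $\la_{i,S}>1$ is a smooth function on $X$ by the implicit function theorem. By (b),
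\be
\label{MinSmooth}
\la_i=\min_{S\in\cS_i}\la_{i,S},
\ee
and the minimum is attained exactly by the active sets. We write $\tau_i$ for the critical point of $T_i$ in $G_i$.

\subsection{Moving the nodes}

Suppose that the nodes move with velocity $v=(v_0,\ldots,v_{m-1})$, where $v_k=0$ at the fixed nodes. We call such a $v$ a {\em tangent vector}. Let $S\in\cS_i$ be active. The values $T_{i,S}(x_k)=\pm1$, $k\in S$, remain constant. So the rate of change of $T_{i,S}$ is the element of $\cU_n$ equal to $-T_i'(x_k)v_k$ at $x_k$ for $k\in S$. Its value at a point $\xi\in G_i$ is
\be
\label{DefD}
D^\xi_{i,S}(v):=-\sum_{k\in S}\ell_k(\xi)\,T_i'(x_k)\,v_k.
\ee
Since $T_i'(\tau_i)=0$, the derivative of $\la_{i,S}$ in the direction $v$ is $D_{i,S}(v):=D_{i,S}^{\tau_i}(v)$, as in \cite{Kil,dBP}. From now on, we regard \eqref{DefD} as a linear form on all of $\bR^m$.

Let $c=s'/s$, so that $c(t)=\cot t$ in case (T) and $c(t)=1/t$ in case (I). We consider the vectors
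\be
v^j:=\big(c(x_k-\tau_j)\big)_{k=0,\ldots,m-1},\qquad j=1,\ldots,N,
\ee
which describe a repulsion of the nodes from $\tau_j$. The next lemma shows that, to first order, this repulsion raises the local maximum in no other gap. For $m=n$, the corresponding sign information was obtained in \cite{Kil,dBP} from the interlacing of zeros. We use a direct comparison instead, which needs no relation between the active sets of different gaps.

\begin{lem}
\label{LemKey}
If $S\in\cS_i$ is active, $\xi\in G_i$, and $j\ne i$, then
\be
\label{KeyGen}
D^\xi_{i,S}(v^j)\le-T_i'(\xi)\,c(\xi-\tau_j),
\ee
and the inequality is strict unless $T_j=\pm T_i$. In particular,
\be
\label{Key}
D_{i,S}(v^j)\le0,\qquad\mbox{with strict inequality unless }T_j=\pm T_i.
\ee
\end{lem}

\begin{proof}
Put $a_k=\ell_k(\xi)\ne0$, so that $T_i(x_k)=\sgn a_k$ for $k\in S$, and put $B(t)=\omega(\xi)s(t-\xi)/\omega(t)$. For $f\in\cU_n$, formula \eqref{Lag} reads
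\be
\label{fB}
f(t)B(t)=\sum_{k\in S}a_kf(x_k)\,\f{s(\xi-x_k)\,s(t-\xi)}{s(t-x_k)}.
\ee
The derivative of $s(t-\xi)/s(t-x_k)$ with respect to $t$ is $s(\xi-x_k)/s(t-x_k)^2$. Therefore
\be
\label{fBprime}
(fB)'(\tau_j)=\sum_{k\in S}a_kf(x_k)\,w_k,
\qquad
w_k:=\f{s(\xi-x_k)^2}{s(\tau_j-x_k)^2}>0.
\ee
At the point $\tau_j$, we have $T_j'=0$ and $|T_i|\le L=T_j$, so that $|T_iB'|\le|T_jB'|=|(T_jB)'|$. Applying \eqref{fBprime} to $T_i$ and to $T_j$, we obtain
\be
\label{Pos}
T_i'(\tau_j)B(\tau_j)\ \ge\ (T_iB)'(\tau_j)-|(T_jB)'(\tau_j)|
=\sum_{k\in S}|a_k|w_k-\Big|\sum_{k\in S}a_kT_j(x_k)w_k\Big|\ \ge\ 0.
\ee
The last step uses $|T_j(x_k)|\le1$. It is strict unless $T_j$ agrees with $T_i$ or with $-T_i$ at all nodes of $S$, i.e., unless $T_j=\pm T_i$.

Next, we observe that
$$
c(x_k-t)-c(\xi-t)=\f{s(\xi-x_k)}{s(t-x_k)\,s(t-\xi)}.
$$
Using this identity and \eqref{fB} with $f=T_i'$ and $t=\tau_j$, we find
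$$
-D_{i,S}^\xi(v^j)=\sum_{k\in S}a_kT_i'(x_k)\,c(x_k-\tau_j)
=T_i'(\xi)\,c(\xi-\tau_j)+\f{T_i'(\tau_j)B(\tau_j)}{s(\tau_j-\xi)^2}.
$$
Now \eqref{KeyGen} follows from \eqref{Pos}, and \eqref{Key} is the case $\xi=\tau_i$.
\end{proof}

A maximum principle now shows that every motion of the nodes raises some local maximum.

\begin{lem}
\label{LemLoc}
For every $x\in X$ and every tangent vector $v\ne0$, there is an index $i$ such that $D_{i,S}(v)>0$ for all active $S\in\cS_i$.
\end{lem}

\begin{proof}
Call a function $r$ {\em rigid} if it is constant in case (T) or affine in case (I), and use the same word for the vector $(r(x_k))_k$. Since $rT_i'\in\cU_n$, the form $D_{i,S}$ sends this vector to $-r(\tau_i)T_i'(\tau_i)=0$.

Let $Q(t)=\prod_{j=1}^Ns(t-\tau_j)$. The rigid functions and the functions $c(t-\tau_j)$ span a space of dimension $m+1$. This space is contained in $\{f/Q:f\in\cU_{m+1}\}$, so the two spaces coincide. We draw two consequences. First, by interpolation at the nodes, every vector of $\bR^m$ is a combination of $v^1,\ldots,v^N$ plus a rigid vector. Second, there is an expansion
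$$
(-1)^{m-N}\,\f{\prod_{k=0}^{m-1}s(t-x_k)}{Q(t)}=r(t)+\sum_{j=1}^Np_j\,c(t-\tau_j),
\qquad
p_j=(-1)^{m-N}\f{\prod_ks(\tau_j-x_k)}{\prod_{l\ne j}s(\tau_j-\tau_l)},
$$
with $r$ rigid. The last fraction has $m-j$ negative factors in its numerator and $N-j$ in its denominator, so $p_j>0$. Evaluating the expansion at the nodes shows that $\sum_jp_jv^j$ is rigid.

We may thus write $v$ as $\sum_jb_jp_jv^j$ plus a rigid vector, and then
\be
\label{MaxPr}
D_{i,S}(v)=\sum_{j\ne i}(b_j-b_i)\,p_j\,D_{i,S}(v^j).
\ee
The $b_j$ are not all equal, because a rigid tangent vector is zero. The $T_j$ are not all equal up to sign, either. Otherwise $T_1'\not\equiv0$ would vanish at $\tau_1,\ldots,\tau_N$, whereas it has at most $n-1<N$ zeros in case (T) and at most $n-2<N$ zeros in case (I).

Let $J$ be the set of indices at which $b$ is maximal. Both $J$ and its complement are nonempty. Hence there are $i\in J$ and $j\notin J$ with $T_j\ne\pm T_i$, for otherwise all the $T_j$ would agree up to sign. For this $i$ and every active $S$, \eqref{Key} shows that all terms in \eqref{MaxPr} are nonnegative and that one of them is positive.
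\end{proof}

\subsection{Characterization of the optimal nodes}

The passage to a global statement relies on the following lemma. It adapts the topological argument of \cite{dBP} to minima of smooth functions and is proved in the appendix. The differences of local maxima used in \cite{dBP} may stay bounded when nodes collide, so we work with the ratios of the numbers $\la_i-1$.

\begin{lem}
\label{LemGlob}
Let $N\ge2$ and let $Y\subset\bR^{N-1}$ be nonempty, bounded, open, and convex. Let each of $\la_1,\ldots,\la_N:Y\to(1,\infty)$ be the minimum of finitely many $C^1$ functions. Assume that
\begin{enumerate}
\item[(H1)] for every $x\in Y$ and $v\ne0$, there is an $i$ such that each of the functions attaining the minimum $\la_i(x)$ has a positive derivative at $x$ in the direction $v$;
\item[(H2)] $\min_i(\la_i(x)-1)/\max_i(\la_i(x)-1)\to0$ as $x$ approaches the boundary of $Y$.
\end{enumerate}
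Then exactly one point of $Y$ satisfies $\la_1=\cdots=\la_N$. Moreover, if $x,y\in Y$ satisfy $\la_i(x)\le\la_i(y)$ for all $i$, then $x=y$.
\end{lem}

We can now prove the statements of Bernstein and Erd\H{o}s for an arbitrary number of nodes.

\begin{thm}
\label{ThmEq}
In case (T) with $2\le n\le m$, and in case (I) with $3\le n\le m$, there is exactly one configuration $x^\star\in X$ whose local maxima are all equal. If $\la^\star$ is their common value, then
\be
\label{Sandwich}
\min_i\la_i(x)<\la^\star<\max_i\la_i(x)\qquad\mbox{for all }x\in X\setminus\{x^\star\}.
\ee
More generally, $\la_i(x)\le\la_i(y)$ for all $i$ implies $x=y$. In case (T), one has $x^\star_k=k\pi/m$.
\end{thm}

\begin{proof}
We apply Lemma \ref{LemGlob} to the functions \eqref{MinSmooth}. Hypothesis (H1) is Lemma \ref{LemLoc}. To verify (H2), let $M=\max_i\la_i=\max L$. The midpoint $u$ of a longest gap is at distance at least $1/m$ from every node. Hence
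$$
M\ge1/\max_k|\varphi_u(x_k)|\ge1+C_1
$$
for some $C_1>0$ independent of $x$. We also have $|T_i|\le L\le M$ on the torus or on the interval. By the equivalence of norms on $\cU_n$, it follows that $|T_i'|\le C_2M$ there. Since $T_i=1$ at the ends of $G_i$, we obtain
\be
\label{Proper}
\f{\la_i-1}{M-1}\le\f{C_2M}{M-1}\,|G_i|\le\f{C_2(1+C_1)}{C_1}\,|G_i|.
\ee
The length of the shortest gap tends to zero at the boundary of $X$, so (H2) holds.

Lemma \ref{LemGlob} yields $x^\star$ and the comparison statement, and \eqref{Sandwich} follows by comparing $x$ with $x^\star$. In case (T), equispaced nodes have equal local maxima by rotation invariance, so they coincide with~$x^\star$.
\end{proof}

\begin{rk}
In case (I), the number $\la^\star$ is the minimum of $\eta_{[-1,1]}(Z)$ over all $m$-point sets $Z\subset[-1,1]$, whether or not they contain $\pm1$. Indeed, restricting to the convex hull of $Z$ and mapping it affinely onto $[-1,1]$ does not increase the constant.
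\end{rk}

\begin{ex}
Take $n=3$ and the four nodes $\pm1,\pm a$ in case (I). The middle local maximum is $(1+a^2)/(1-a^2)$ and the outer ones are $1+(1-a)^2/(4(1+a))$. They agree when $8a^2=(1-a)^3$. The optimal nodes are therefore $\pm1,\pm(\sqrt5-2)$, and $\la^\star=\sqrt5/2$.
\end{ex}

\section{Optimal Design in $\cA(\bD)$}
\label{SecDA}

We first express the error \eqref{Eopt} through $\eta_\Omega$. For $\delta=0$, this is essentially contained in \cite{EF}, whose use of the Rudin--Carleson theorem we follow. The treatment of adaptivity by zero data is standard.

\begin{lem}
\label{LemErr}
Let $2\le n\le m$ and let $\Omega$ be $\bT$ or a nondegenerate closed arc. Every design satisfies
\be
E^{\rm opt}_\Omega(Z)=\eps+(\eps+\delta)\,\eta_\Omega(Z),
\ee
and this error is attained by a linear algorithm. The worst-case error of any adaptive strategy with $m$ measurements is at least $E^{\rm opt}_\Omega(Z)$ for some design $Z$.
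\end{lem}

\begin{proof}
For each gap, choose an active set $S$. On the corresponding arc, let $A(y)$ be the polynomial of $\cP_n$ that interpolates the data at the nodes of $S$. This is a linear algorithm, and $A(y)$ is continuous because $S$ contains both ends of the gap. Since $|e^{2\ii t}-e^{2\ii u}|=2|\sin(t-u)|$, the complex Lagrange polynomials have moduli $|\ell_k|$, which add up to $L_Z$ on the arc. Write $F\in\cK$ as a polynomial of $\cP_n$ plus a remainder of norm at most $\eps$. The polynomial is reproduced exactly, so $|F-A(y)|\le\eps+(\eps+\delta)L_Z$.

For the lower bound, run any strategy on the data $y=0$, and let $Z$ be a design containing the points that it selects. Choose $P\in\cP_n$ and $\zeta_0\in\Omega$ with $|P|\le1$ on $Z$ and $P(\zeta_0)=\eta_\Omega(Z)$. As $L_Z>1$ in every gap, we have $\zeta_0\notin Z$. The Rudin--Carleson theorem \cite[Theorem 2.3.2]{Part} extends any continuous function on a closed null subset of $\bT$ to an element of $\cA(\bD)$ with the same norm. It provides $H\in\cA(\bD)$ with $\|H\|_{\cH_\infty}=1$, $H=-P$ on $Z$, and $H(\zeta_0)=1$. Put $F=(\eps+\delta)P+\eps H$. Both $F$ and $-F$ belong to $\cK$ and are bounded by $\delta$ on $Z$, so both are consistent with $y=0$. For one of them, the error at $\zeta_0$ is at least $F(\zeta_0)=\eps+(\eps+\delta)\eta_\Omega(Z)$.
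\end{proof}

\subsection{Measurements on the whole torus}

The question raised in the first section has the following answer.

\begin{thm}
\label{ThmTorus}
Let $2\le n\le m$. Every set $Z$ of $m$ points of $\bT$ satisfies
\be
\label{Main}
\eta_\bT(Z)\ge\eta(m,n),
\ee
with equality if and only if $Z$ is a rotation of the $m$th roots of unity. These sets are therefore the only minimizers of the indicator $\mu(Z)$ and, for all $\eps,\delta\ge0$ with $\eps+\delta>0$, of the error $E^{\rm opt}_\bT(Z)$. The minimal error is $\eps+(\eps+\delta)\,\eta(m,n)$, and no adaptive strategy with $m$ measurements on $\bT$ has a smaller worst-case error.
\end{thm}

\begin{proof}
After a rotation, $Z$ corresponds to some $x\in X$ in case (T), and $\eta_\bT(Z)=\max_i\la_i(x)$. So \eqref{Main} and its equality case follow from Theorem \ref{ThmEq}. The other assertions follow from fact (i) and Lemma \ref{LemErr}.
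\end{proof}

\begin{ex}
Let $d\ge1$ and $q\ge2$ be integers. By fact (ii), for any $qd$ points of $\bT$, some polynomial of degree at most $d$ is bounded by $1$ at these points and reaches the modulus $1/\cos(\pi/(2q))$ on $\bT$. For instance, no choice of $2d$ points gives a constant smaller than $\sqrt2$.
\end{ex}

\begin{rk}
For $a\in\bD$, composition with $b_a(z)=(z-a)/(1-\overline az)$ is an isometry of $\cA(\bD)$. It maps $\cP_n$ onto the Laguerre space $\{P(z)/(1-\overline az)^{n-1}:P\in\cP_n\}$. For the model built on this space, the optimal designs are thus the solution sets of $b_a(z)^m=w$ with $w\in\bT$.
\end{rk}

\subsection{Measurements on a frequency band}

When $\Omega$ is an arc, rotation invariance no longer suggests a candidate. The optimal design is nonetheless unique and is again recognized by equioscillation. All $m$ nodes are now free.

\begin{thm}
\label{ThmArc}
Let $2\le n\le m$ and let $\Omega\ne\bT$ be a nondegenerate closed arc. Exactly one set $Z$ of $m$ points of $\Omega$ minimizes $\eta_\Omega(Z)$, and hence $E^{\rm opt}_\Omega(Z)$. It is the only set of $m$ interior points of $\Omega$ for which $L_Z$ has the same maximum on each of the $m+1$ closed subarcs into which $Z$ cuts $\Omega$.
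\end{thm}

\begin{proof}
Let $2\gamma$ be the length of $\bT\setminus\Omega$. Rotate $\Omega$ and $Z$ together so that the first node of $\Omega$ is the point $1$. A design is then described by a configuration $x\in X$ of case (T) and an interval $(u,u+\gamma)\subset G_m$ representing $\bT\setminus\Omega$. We begin with the configurations in the open simplex $X_\gamma=\{x\in X:|G_m|>\gamma\}$.

For $x\in X_\gamma$ and $S\in\cS_m$, Lemma \ref{LemExt}(a) shows that there is a unique level $\wt\la_{m,S}>1$ such that $\{t\in G_m:T_{m,S}(t)>\wt\la_{m,S}\}$ is an open interval of length $\gamma$. The derivative of $T_{m,S}$ is positive at the left end of this interval and negative at the right end, so $\wt\la_{m,S}$ is smooth on $X_\gamma$. Let $\wt\la_m$ and $(\xi_-,\xi_+)$ be the level and the interval associated with $T_m$. If $S$ is not active, then $T_{m,S}>\wt\la_m$ on $[\xi_-,\xi_+]$, which implies $\wt\la_{m,S}>\wt\la_m$. Thus $\wt\la_m=\min_S\wt\la_{m,S}$, and the minimum is attained exactly by the active sets. We claim that Lemma \ref{LemGlob} applies to $\la_1,\ldots,\la_{m-1},\wt\la_m$ on $X_\gamma$.

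For an active $S$, we differentiate the equations that define $\wt\la_{m,S}$ and eliminate the common velocity of the two ends of the interval. This shows that the derivative of $\wt\la_{m,S}$ is a positive multiple of
$$
\wt D_{m,S}(v)=\f{D_{m,S}^{\xi_-}(v)}{|T_m'(\xi_-)|}+\f{D_{m,S}^{\xi_+}(v)}{|T_m'(\xi_+)|}.
$$
This form sends $(1,\ldots,1)$ to $-1+1=0$. For $j\ne m$, inequality \eqref{KeyGen} gives
$$
\wt D_{m,S}(v^j)\le\cot(\xi_+-\tau_j)-\cot(\xi_--\tau_j)<0.
$$
The proof of Lemma \ref{LemLoc} used only that the forms vanish on rigid vectors and satisfy \eqref{Key}. Hence (H1) holds.

For (H2), let $M(x)=\max\{\la_1,\ldots,\la_{m-1},\wt\la_m\}$. This is the maximum of $L$ on $[\xi_+,\xi_-+\pi]$, an interval of fixed length $\pi-\gamma$. That interval contains a point at distance at least $(\pi-\gamma)/(2m)$ from all nodes, so a peak function gives $M\ge1+C_1$. The equivalence of norms gives $|T_i'|\le C_2M$ on $\bR$. Here $C_1,C_2>0$ depend only on $m$, $n$, and $\gamma$. Therefore \eqref{Proper} holds for $i<m$, and it holds for $\wt\la_m$ with $|G_m|-\gamma$ in place of $|G_m|$. This proves (H2).

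There is consequently a unique $x^\star\in X_\gamma$ with $\la_1=\cdots=\la_{m-1}=\wt\la_m$, and $M(x)>M(x^\star)$ for all other $x\in X_\gamma$. Consider a design $(x,u)$ with $x\in X_\gamma$. If $u=\xi_-$, the maxima of $L$ on the two end subarcs both equal $\wt\la_m$. If $u\ne\xi_-$, one of them is larger than $\wt\la_m$ and the other is smaller. Among these designs, $(x^\star,\xi_-)$ is thus the only minimizer of $\eta_\Omega$ and the only one with $m+1$ equal maxima.

It remains to exclude the designs with $|G_m|=\gamma$, i.e., those containing both ends of $\Omega$. For a small $\theta>0$, set $b_m=1$, set $b_j=\theta$ when $T_j\ne\pm T_m$, and set $b_j=0$ for the remaining indices. Let $v$ be the tangent vector that differs from $\sum_jb_jp_jv^j$ by a constant. By \eqref{Key} and \eqref{MaxPr}, we have $D_{i,S}(v)<0$ for all $i<m$ and all active $S$. Indeed, if $b_i=\theta$, then the term $j=m$ is negative and dominates the others. If $b_i=0$, then all terms are nonpositive, and those with $b_j=\theta$ are negative. Such terms exist because the $T_j$ do not all agree up to sign. Moreover, the derivative of $|G_m|$ in the direction $v$ is
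$$
v_0-v_{m-1}=p_m\big(\cot(\pi-\tau_m)+\cot(\tau_m-x_{m-1})\big)+O(\theta)>0.
$$
A short step in this direction leads to some $x'\in X_\gamma$ at which $\la_1,\ldots,\la_{m-1}$ have decreased and $\wt\la_m$ is close to $1$. Then $M(x^\star)\le M(x')<\max_{i<m}\la_i(x)=\eta_\Omega(Z)$, as required.
\end{proof}

\section{Optimal Sampling of Bandlimited Functions}
\label{SecBL}

The Bernstein space $\cB_\sigma$ consists of the entire functions of exponential type at most $\sigma$ that are bounded on $\bR$. They satisfy Bernstein's inequality $\|f'\|_\infty\le\sigma\|f\|_\infty$. The sampling constant and the lower density of a set $\Lambda\subset\bR$ are
\begin{align}
K(\Lambda,\sigma)&:=\sup\{\|f\|_\infty:\ f\in\cB_\sigma,\ |f|\le1\mbox{ on }\Lambda\}\in[1,\infty],\\
D^-(\Lambda)&:=\liminf_{R\to\infty}\ \inf_{a\in\bR}\f{\#(\Lambda\cap[a,a+R])}{R}.
\end{align}
Beurling \cite{Beu} proved that a uniformly discrete set has a finite sampling constant if and only if $D^-(\Lambda)>\sigma/\pi$. For $D^-(\Lambda)=1$ and $\sigma<\pi$, it was shown in \cite{OU} that $K(\Lambda,\sigma)$ is at least an absolute constant times $\ln(\pi/(\pi-\sigma))$. This is the order of $K(\bZ,\sigma)$ as $\sigma\to\pi$, see \cite{B48}. We show that $K(\bZ,\sigma)$ is itself a lower bound, for every $\sigma$.

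\subsection{Optimality of the lattice}

The link with the torus is the following lemma. Its proof, a standard weak-limit argument in the spirit of \cite{Beu}, is given in the appendix.

\begin{lem}
\label{LemLim}
Let $2\le n_\nu\le m_\nu$ be integers with $m_\nu\to\infty$ and $\pi(n_\nu-1)/m_\nu\to\sigma>0$. Then
$$
K(\bZ,\sigma)\le\liminf_{\nu\to\infty}\eta(m_\nu,n_\nu).
$$
\end{lem}

No periodicity or separation is assumed in the next theorem.

\begin{thm}
\label{ThmLine}
Let $\sigma>0$ and $0<D<\infty$. Every set $\Lambda\subset\bR$ with $D^-(\Lambda)\le D$ satisfies
\be
K(\Lambda,\sigma)\ge K(D^{-1}\bZ,\sigma).
\ee
\end{thm}

\begin{proof}
By scaling, we may take $D=1$. We may also assume that $K:=K(\Lambda,\sigma)$ is finite. Fix $0<\theta<\min\{\sigma,1/\sigma\}$. There are arbitrarily long intervals $J=[a,a+R]$ that contain at most $(1+\theta)R$ points of $\Lambda$. Call {\em margin} the set of points of $J$ within distance $2K/\theta$ of an end of $J$. Let $\Lambda'$ be the union of $\Lambda\cap J$ and of a $\theta$-net of the margin, the size of this net being independent of $R$. We put
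$$
m=\lfloor(1+2\theta)R\rfloor,\qquad n=1+\lfloor(\sigma-\theta)R/\pi\rfloor,
$$
and we take $R$ so large that $\#\Lambda'\le m$ and $n\ge2$.

For $P\in\cP_n$, the function $f(t)=e^{-\ii\pi(n-1)t/R}P(e^{2\pi\ii t/R})$ belongs to $\cB_{\sigma-\theta}$, and $|f|$ has period $R$. Suppose that $|f|\le1$ on $\Lambda'$, and write $M=\|f\|_\infty=|f(t_0)|$ with $t_0\in J$. If $t_0$ lies in the margin, Bernstein's inequality gives $M\le1+\theta\sigma M$. Otherwise, consider
$$
g(t)=f(t)\,\f{\sin(\theta(t-t_0))}{\theta(t-t_0)}\in\cB_\sigma.
$$
We have $|g|\le1$ on $\Lambda\cap J$ and $|g|\le M/(2K)$ outside $J$. Hence $M=|g(t_0)|\le\max\{K,M/2\}$, so that $M\le K$. In both cases, $M\le K/(1-\theta\sigma)$.

The image of $\Lambda'$ under $t\mapsto e^{2\pi\ii t/R}$ thus has at most $m$ points and controls $\cP_n$ on $\bT$ with constant $K/(1-\theta\sigma)$. In particular, it has at least $n$ points, so $n\le m$. After completing it to $m$ points, Theorem \ref{ThmTorus} gives
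$$
\eta(m,n)\le\f{K}{1-\theta\sigma}.
$$
We now let $\theta\to0$, choosing $R\to\infty$ accordingly. Then $\pi(n-1)/m\to\sigma$, and Lemma \ref{LemLim} yields $K(\bZ,\sigma)\le K$.
\end{proof}

\begin{rk}
The minimizer is not unique here. By the theorem, adding finitely many points to the lattice leaves its sampling constant unchanged.
\end{rk}

\subsection{Consequence for Chebyshev nodes}

Let $\rho(m,n)$ be the minimum of $\eta_{[-1,1]}$ over all $m$-point sets, i.e., the number $\la^\star$ of case (I). Theorem \ref{ThmEq} characterizes the optimal nodes without giving a formula for them. At a fixed oversampling ratio, the Chebyshev nodes turn out to be asymptotically as good.

\begin{prop}
\label{PropCheb}
Fix $0<\alpha<1$ and let $m=\lceil(n-1)/\alpha\rceil$. As $n\to\infty$, both $\rho(m,n)$ and the constant $\eta_{[-1,1]}$ of the nodes $\cos((2k-1)\pi/(2m))$, $k=1,\ldots,m$, converge to $K(\bZ,\pi\alpha)$.
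\end{prop}

\begin{proof}
For $P\in\cP_n$, the function $P(\cos(\pi(t-1/2)/m))$ belongs to $\cB_{\pi\alpha}$. Its values on $\bZ$ are the values of $P$ at the Chebyshev nodes. The constant of these nodes is therefore at most $K(\bZ,\pi\alpha)$, and it remains to bound $\rho=\rho(m,n)$ from below.

Let $n$ be large, and set $\theta=n^{-1/6}$, $h=\lceil\theta n\rceil$, and $d=n-1-h$. On $\bR/2\pi\bZ$, take the points $\pm\arccos x^\star_k$, where the $x_k^\star$ are the optimal nodes. Add a $(\theta/n)$-net of the points within distance $\theta^2$ of $\pi\bZ$. This requires at most $m'=2m+\lceil4\theta n\rceil+2$ points in total. Let $f$ be a trigonometric polynomial of degree at most $d$ that is bounded by $1$ at all of them, and write $M=\|f\|_\infty=|f(t_0)|$.

If $\dist(t_0,\pi\bZ)\le\theta^2$, Bernstein's inequality gives $M\le1+\theta M$. Otherwise, we put $\psi(t)=\cos^{2h}((t-t_0)/2)$ and define $P\in\cP_n$ by
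$$
P(\cos t)=f(t)\psi(t)+f(-t)\psi(-t).
$$
For every $t$, one of the points $\pm t$ is at distance at least $\theta^2$ from $t_0$. So one of the numbers $\psi(\pm t)$ is at most $\beta:=\cos^{2h}(\theta^2/2)$, and $\beta\to0$ because $h\theta^4\to\infty$. It follows that $|P(x_k^\star)|\le1+\beta$ for all $k$ and that $|P(\cos t_0)|\ge(1-\beta)M$. Hence $M\le\rho(1+\beta)/(1-\beta)$.

In both cases, $M\le(1+o(1))\rho$, uniformly in $f$. Theorem \ref{ThmTorus} now gives $\eta(m',2d+1)\le(1+o(1))\rho$. Since $2d/m'\to\alpha$, Lemma \ref{LemLim} shows that $\liminf\rho\ge K(\bZ,\pi\alpha)$.
\end{proof}

\section{Conclusion}
\label{SecConc}

For the polynomial approximability model, the article \cite{EF} found the best way to estimate a frequency response from given measurements, and the present one finds the best frequencies at which to measure. The same equioscillation principle governs the torus, arcs, and intervals, and it leads to the optimality of the lattice in Beurling's sampling theorem. Three questions are not answered here.

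{\em Analytic estimates.}
Exact optimality was proved for estimates in $C(\Omega)$ and for the indicator $\mu$. If the estimate must belong to $\cA(\bD)$ and $\delta=0$, then fact (i) and Theorem \ref{ThmTorus} only show that equispaced points are optimal within a factor $2$.

{\em Other models.}
Lemma \ref{LemKey} uses the stability of $\cU_n$ under differentiation. Our argument therefore does not cover rational spaces with several distinct poles. Nor does it cover the original model of \cite{HJN} with noisy data.

{\em Several variables.}
Gaps and their local maxima are one-dimensional notions. It would be interesting to know for which spectra in $\bR^d$ a lattice minimizes the sampling constant at a given density.

\section*{Appendix: Proofs of Auxiliary Results}

Two lemmas remain to be proved. We begin with the topological one.

\begin{proof}[Proof of Lemma \ref{LemGlob}]
We first show that every $x\in Y$ has a neighborhood in which
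\be
\label{LocComp}
y\ne z\quad\Longrightarrow\quad\la_i(y)>\la_i(z)\ \mbox{ for some }i.
\ee
If not, there are points $y_\nu\ne z_\nu$ tending to $x$ with $\la_i(y_\nu)\le\la_i(z_\nu)$ for all $i$. Along a subsequence, $(y_\nu-z_\nu)/\|y_\nu-z_\nu\|$ tends to some $v\ne0$. Let $i$ be the index given by (H1) for $x$ and $v$. Along a further subsequence, the minimum $\la_i(y_\nu)$ is attained by the same $C^1$ function $\phi$ for all $\nu$. By continuity, $\phi$ also attains the minimum at $x$. Since $\la_i\le\phi$, we obtain for large $\nu$ the contradiction
$$
0\ge\la_i(y_\nu)-\la_i(z_\nu)\ge\phi(y_\nu)-\phi(z_\nu)=\|y_\nu-z_\nu\|\,\big(\nabla\phi(x)\cdot v+o(1)\big)>0.
$$

Next, put $g_i=\ln(\la_i-1)$ and consider the continuous map
$$
\Gamma=(g_1-g_N,\ldots,g_{N-1}-g_N):Y\to\bR^{N-1}.
$$
If $\Gamma(y)=\Gamma(z)$, then $g_i(y)-g_i(z)$ does not depend on $i$. Applying \eqref{LocComp} to both orders of $y$ and $z$, we see that $\Gamma$ is locally injective. By invariance of domain, it is a local homeomorphism. It is also proper by (H2), so it is a covering map onto $\bR^{N-1}$. Since $Y$ is connected and $\bR^{N-1}$ is simply connected, $\Gamma$ is a homeomorphism. In particular, $\Gamma^{-1}(0)$ is the unique point where all the $\la_i$ agree.

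Finally, suppose that $x\ne y$ and that $g_i(x)\le g_i(y)$ for all $i$. The path
$$
z_\theta=\Gamma^{-1}\big((1-\theta)\Gamma(x)+\theta\,\Gamma(y)\big),\qquad0\le\theta\le1,
$$
is continuous and injective. By the definition of $\Gamma$, there is a function $h$ with $h(0)=h(1)=0$ such that
$$
g_i(z_\theta)=(1-\theta)g_i(x)+\theta g_i(y)+h(\theta)\qquad\mbox{for all }i.
$$
By compactness, $[0,1]$ has a finite partition such that \eqref{LocComp} applies to $z_\theta$ and $z_{\theta'}$ for any two consecutive partition points $\theta<\theta'$. For some $i$, we then have $g_i(z_\theta)>g_i(z_{\theta'})$, which gives
$$
h(\theta)-h(\theta')>(\theta'-\theta)\big(g_i(y)-g_i(x)\big)\ge0.
$$
Summing over the partition yields $h(0)>h(1)$, a contradiction.
\end{proof}

We end with the passage from the roots of unity to the integers.

\begin{proof}[Proof of Lemma \ref{LemLim}]
Passing to a subsequence, we may assume that $\eta(m_\nu,n_\nu)$ converges to a finite limit $A$ equal to the lower limit. We drop the index $\nu$ from $m$ and $n$. Fix $t_0\in\bR$, and let $\cW_\nu$ be the span of the functions $e^{\ii\pi(n-1-2j)t/m}$, $j=0,\ldots,n-1$. After the change of variable $t\mapsto\pi t/m$, the duality formula \eqref{Dual} provides weights $a^\nu_k$, supported on the integers in $(-m/2,m/2]$, such that
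\be
\label{Weights}
\sum_k|a_k^\nu|\le\eta(m,n)
\qquad\mbox{and}\qquad
w(t_0)=\sum_ka^\nu_k\,w(k)\quad\mbox{for all }w\in\cW_\nu.
\ee
Along a further subsequence, $a^\nu$ converges entrywise to some $a\in\ell_1(\bZ)$ with $\|a\|_1\le A$.

Let $g$ be a Schwartz function whose Fourier transform has compact support in $(-\sigma,\sigma)$, and put
$$
g_\nu(t)=\sum_{l\in\bZ}(-1)^{(n-1)l}g(t+lm).
$$
By Poisson summation, the frequencies of $g_\nu$ lie both in $(\pi/m)(n-1+2\bZ)$ and in the support of $\widehat g$. Hence $g_\nu\in\cW_\nu$ for large $\nu$. Moreover, the supremum of $|g_\nu-g|$ on $[-m/2,m/2]$ tends to zero, and $g(k)\to0$ as $|k|\to\infty$. We may therefore pass to the limit in \eqref{Weights} to obtain
\be
\label{Bal}
g(t_0)=\sum_{k\in\bZ}a_k\,g(k).
\ee

Now let $f\in\cB_\sigma$. Choose a Schwartz function $\chi$ with $\chi(0)=1$ whose Fourier transform is supported in $[-\sigma/2,\sigma/2]$. For $0<\theta<1$, the function $g(t)=f((1-\theta)t)\chi(\theta t)$ is a Schwartz function, because all derivatives of $f$ are bounded. By the Paley--Wiener--Schwartz theorem, its Fourier transform is supported in $[-(1-\theta/2)\sigma,(1-\theta/2)\sigma]$. So \eqref{Bal} applies. Letting $\theta\to0$, dominated convergence gives $f(t_0)=\sum_ka_kf(k)$. Thus $|f(t_0)|\le A\sup_k|f(k)|$ for every $t_0$, which means that $K(\bZ,\sigma)\le A$.
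\end{proof}

\end{document}
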